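# An Iterated Logarithm Law for Redundant Units with Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

A single hidden unit with $d$ inputs is fitted by least squares to $n$ observations of Gaussian noise. We find the leading term of the squared error that it removes, when $d$ and $n/d$ both grow and the inputs are sampled from an arbitrary log-concave density.

With unrestricted weights and $\log n=o(d\log d)$, the unit removes $d\log\log(n/d)$ noise variances. This value is the same for every such density and for every nonconstant monotone activation with a horizontal asymptote. It does not increase when the monotone activation is itself fitted to the data. The condition on $n$ cannot be relaxed to $\log n=O(d\log d)$.

The tails of the activation matter once the weights are restricted. For standardized inputs with $\log n\le\sqrt d$, and a growing bound on the weights, we find the leading term for activations with short tails and for suitably regular ones with exponential or polynomial tails. The three answers differ, and none depends on the input density.

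## 1 Introduction.

This paper determines how much pure noise one hidden unit can explain when it has many inputs.

Owen (1993) raised this question and treated it with the Poisson clumping heuristic, for an effectively infinite Gaussian cloud of inputs. He concluded, tentatively, that short tailed units are much more sensitive to noise than long tailed ones. He also suggested that the relevant comparison is between the tails of the unit and those of the inputs.

We prove a sharp form of his conclusion, with the sample size growing along with the dimension. His suggestion does not hold in the setting studied here. Inputs with exponential tails, Gaussian tails or bounded support all give the same leading term.

Section 2 sets out the problem and reviews earlier work. Section 3 treats unrestricted weights, and Section 4 treats restricted weights. Section 5 compares the results with the heuristic for some familiar units. Conclusions are in Section 6 and proofs are in Section 7.

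## 2 Redundant Units.

Let $Y_i=\beta+\sigma\epsilon_i$ for $i=1,\dots,n$, where the $\epsilon_i$ are independent standard Gaussian variables, independent of the inputs $X_i\in\mathbb R^d$. We compare the constant model with

$$\mu(X)=\beta+\omega\,\xi\big((X'\theta-\rho)/\tau\big),\qquad |\theta|\le1,\quad \beta,\omega,\rho\in\mathbb R. \tag{2.1}$$

Here $\xi:\mathbb R\to\mathbb R$ is the activation, and $1/\tau$ bounds the length of the weight vector. The unit is redundant because the true $\omega$ is zero.

Take the $n$ values of a unit, subtract their mean, and scale the result, if nonzero, to length one. Call this vector $f$ a *standardized unit*. The reduction in squared error due to (2.1), divided by $\sigma^2$, is

$$S(\xi,\tau)=\sup_f\,(\epsilon'f)^2 .$$

Unrestricted weights give $S(\xi)=\sup_{\tau>0}S(\xi,\tau)$. Fitting the activation too gives $S_{\rm mon}$, the supremum of $S(\xi)$ over all monotone $\xi$.

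A density is log-concave if its logarithm is concave. Examples are Gaussian densities, products of Laplace densities, and uniform densities on convex bodies. A density is *isotropic* if it has mean zero and identity covariance. Throughout,

$$t=\log(n/d).$$

Limits are taken as $d\to\infty$, with $n$ and the input density depending on $d$. We write $S\sim a$ when $S/a\to1$ in probability. "With high probability" means with probability tending to one.

Earlier sharp results let $n$ tend to infinity first. For a step unit with $d=1$, Darling and Erdős (1956) give the rate $2\log\log n$. Alexander (1987) obtains growth rates for standardized empirical processes over half spaces in fixed dimension, and these depend on the sampling distribution. Hagiwara (2002) and Fukumizu (2003) show that redundant units overfit by more than regular models do.

With Gaussian inputs, $n=\infty$, and $\rho$ and $\tau$ fixed, the process $\epsilon'f$ is a spherical spin glass. Its maximum is described by Chen and Sen (2017).

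When $n$ and $d$ grow together, Vapnik–Chervonenkis theory gives $S(\xi)=O(d\log(n/d))$ for step and crease (ReLU) units. We know of no earlier determination of the order of $S(\xi)$ for general log-concave inputs in this regime.

## 3 Unrestricted Weights.

**Theorem 1.** *Let the $X_i$ be independent with a common log-concave density. Let $\xi$ be monotone, nonconstant, and bounded above or below.*

*(a) For every $\eta>0$ there is a constant $C_\eta$ such that, if $n\ge3d$, then with high probability*
$$S_{\rm mon}\le(1+\eta)\,d\log t+C_\eta(d+\log n).$$

*(b) If $n/d\to\infty$ and $\log n=o(d\log d)$, then*
$$S(\xi)\sim d\log\log(n/d)\qquad\text{and}\qquad S_{\rm mon}\sim d\log\log(n/d). \tag{3.1}$$

*(c) If the inputs are uniform on a ball and $n\ge3d$, then $S(\xi)\ge(2-o(1))\log n$ with high probability. Hence (3.1) fails for these inputs when $n=d^d$.*

In (b), the ratio $n/d$ may diverge as slowly as one likes, and $n$ may also be exponential in $d$.

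The upper bound comes from counting facets. Two dissimilar units tend to be largest at different points of a random subsample. So the number of dissimilar units is controlled by the number of facets of a Minkowski sum of random polytopes. We bound that number by dividing a surface area by the area of a typical facet. The slicing theorem of Klartag and Lehec (2025) ensures that a typical facet is not too small.

The idea of bounding a packing number by sampling is due to Dudley (1978). Our sampling schemes are versions of those of Broder (1997) and of Manasse, McSherry and Talwar (2010). Böröczky, Lugosi and Reitzner (2024) count the facets of a single Gaussian polytope in high dimensions.

## 4 Tail Effect.

Let $\xi$ be nondecreasing and nonconstant, with $\xi(-\infty)=0$. We consider three classes, in which the $O$ terms refer to $z\to-\infty$.

- *Long tailed:* $\xi'>0$, $\xi'(x)\le C(1+|x-y|)^a\xi'(y)$ for all $x,y$, and $\xi(z)=O(|z|^{-b})$, for some $C,a,b>0$.
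- *Exponential tailed:* $\xi'>0$, $\log\xi'$ is Lipschitz, and $\xi(z)=O(e^{bz})$ for some $b>0$.
- *Short tailed:* $\xi(z)=O(e^{bz})$ for every $b>0$.

**Theorem 2.** *Let the $X_i$ be independent with a common isotropic log-concave density. Suppose that $n/d\to\infty$ and $\log n\le\sqrt d$. If $\xi$ is fixed and $\tau\to0$, then*

$$S(\xi,\tau)\sim\begin{cases}d\log\min\{\log(1/\tau),\,t\}&\text{for long tailed }\xi,\\ d\log\min\{\tau^{-2},\,t\}&\text{for exponential tailed }\xi,\\ d\log t&\text{for short tailed }\xi.\end{cases} \tag{4.1}$$

*If $\tau$ is fixed, then $S(\xi,\tau)=O(d)$ with high probability in the first two cases. In the third case (4.1) holds for every sequence of values of $\tau$.*

The upper bound for exponential tails needs no distributional assumption.

**Theorem 3.** *Let $X_1,\dots,X_n$ be fixed, with $|X_i|\le R$ and $R\ge\sqrt d$. Suppose that no slab of width $1/4$ contains more than half of them. Let $\xi'>0$ and let $\log\xi'$ have Lipschitz constant at most $\lambda\tau$, where $\lambda\ge1$. Then for every $\eta>0$, with probability at least $1-e^{-d}$,*
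$$S(\xi,\tau)\le(1+\eta)\,d\log(\lambda^2R^2/d)+C_\eta(d+\lambda R).$$

This bound does not involve $n$.

## 5 Examples.

Owen's heuristic approximates $P(S>y)$ by a multiple of $\delta^{(d-1)/2}P(\chi^2_{(d)}>y)$, where $\delta$ depends on the unit. For large $\delta$ and $d$, this expression falls to one near $y=d\log\delta$.

The logistic sigmoid is exponential tailed, and Owen found $\delta\approx\tau^{-2}$. Theorem 2 confirms the value $d\log\delta$ until $\delta$ reaches $\log(n/d)$. Further steepening has no first order effect.

Creases, their powers, piecewise linear sigmoids and probit sigmoids are short tailed. For the crease, Owen found $\delta\approx\rho^2/2$ and illustrated it at $\rho^2=d$, which suggests $d\log d$. The correct value corresponds to $\rho^2\approx2\log(n/d)$, where the unit responds to roughly $d$ Gaussian observations.

The Cauchy sigmoid and the hyperbolic fold are long tailed. For the Cauchy sigmoid at $\rho=0$, Owen's $\delta$ has order $1/\tau$, which suggests $d\log(1/\tau)$. Theorem 2 gives at most $d\log\log(1/\tau)$ to first order, even after a search over all $\rho$. These units resist noise better than the heuristic indicates.

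## 6 Conclusions.

Under the conditions of Theorem 1(b), a redundant unit costs $\log\log(n/d)$ degrees of freedom per weight. A penalty larger by a fixed factor excludes the unit with high probability, and one smaller by a fixed factor admits it. Akaike's penalty of 2 per weight is therefore eventually too small, and $\log n$ per weight is more than is needed.

The iterated logarithm is not peculiar to least squares. Lemma 9 below produces $M$ standardized units at mutual distance at least one, with $\log M$ of order $d\log t$. Apply Fano's inequality to these vectors, scaled by a small multiple of $\sigma\sqrt{\log M}$. It shows that every estimator of the $n$ means in the one unit model has worst case total squared error at least of order $\sigma^2d\log\log(n/d)$.

In the setting of Theorem 2, a fixed bound on the weights restores a bounded cost per weight for long and exponential tailed units. It does not help short tailed units.

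These are first order results, and the terms of order $d$ will matter at practical sample sizes. They concern the global least squares fit with Gaussian errors. Radial basis units are not covered.

## 7 Technical Details.

**7.1 Quoted Results.** The letters $C$ and $c$ denote positive absolute constants that may change from line to line. In Section 7.8 they may depend on $\xi$.

Let $B$ be the unit ball, so that its volume satisfies $|B|^{1/d}\asymp d^{-1/2}$. Let $\nu$ be the uniform probability on the unit sphere. A symmetric convex body $K$ has support function $h_K$ and polar $K^\circ$, and $|K^\circ|=|B|\int h_K^{-d}\,d\nu$.

Theorem 1 is affine invariant. So in statements about random inputs we take $X$ to have an isotropic log-concave density $p$, with $d$ large and $n\ge3d$. Orthogonal projections of $X$ are again isotropic and log-concave. For a unit vector $\theta$, let $p_\theta$ be the density of $X'\theta$, and define $Q_\theta$ by
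$$P\big(X'\theta>Q_\theta(y)\big)=e^{-y}.$$

We use the following results.

**(A)** $p\le C^d$ (Klartag and Lehec, 2025).

**(B)** $P(|X|>r)\le e^{-cr}$ for $r\ge C\sqrt d$ (Paouris, 2006).

**(C)** Let $Z_q$ be the body with support function $(E|X'\theta|^q)^{1/q}$. Then $|Z_q|^{1/d}\asymp\sqrt{q/d}$ for $2\le q\le d$. The upper bound is from Paouris (2006). The lower bound combines (A) with the inequality of Lutwak, Yang and Zhang (2000), as extended to bounded densities by Paouris and Pivovarov (2012).

**(D)** $c^d|B|^2\le|K||K^\circ|\le|B|^2$ for symmetric convex bodies $K$ (Bourgain and Milman, 1987, and Santaló's inequality).

**(E)** Suppose that $\log n\le\sqrt d$. With high probability, for all $k\le n$, all sets $I$ of $k$ indices and all unit $\theta$,
$$\Big(\sum_{i\in I}(X_i'\theta)^2\Big)^{1/2}\le C\big(\sqrt d+\sqrt k\log(2n/k)\big)$$
(Adamczak et al., 2010, Theorem 3.6).

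**(F)** The function $Q_\theta$ is concave, $p_\theta\le1$, $P(X'\theta>0)\ge1/e$, and $p_\theta(z)\ge cP(X'\theta\ge z)P(X'\theta\le z)$. These are standard facts about log-concave densities on the line.

By (F), $Q_\theta(1)\ge0$. So for $y\ge x\ge q\ge2$,
$$Q_\theta(y)-Q_\theta(x)\le 2(y-x)Q_\theta(q)/q,\qquad Q_\theta(y)\le2yQ_\theta(q)/q. \tag{7.1}$$
Together with Markov's inequality, this gives $\max\{Q_\theta(q),Q_{-\theta}(q)\}\asymp h_{Z_q}(\theta)$.

**7.2 Geometry of the Sample.** We first find many directions in which the inputs have Gaussian quantiles, up to constants.

**Lemma 1.** *There are absolute constants $c_0,C_0>0$ such that, for any $q_1,q_2,q_3\in[2,d]$, the directions satisfying*
$$c_0\sqrt{q_j}\le\max\{Q_\theta(q_j),Q_{-\theta}(q_j)\}\le C_0\sqrt{q_j},\qquad j=1,2,3,$$
*have $\nu$ measure at least $c_0^d$.*

*Proof.* Let $\zeta$ be an independent standard Gaussian vector, and apply (C) to $(X+\zeta)/\sqrt2$. By Jensen's inequality, this gives $|Z_q/\sqrt q+B|\le C^d|B|$. So $C^d$ unit balls cover $Z_q/\sqrt q$.

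It follows that $K=B+\sum_jZ_{q_j}/\sqrt{q_j}$ has volume at most $C^d|B|$. By (D), $\int h_K^{-d}d\nu\ge c_1^d$ for an absolute $c_1>0$. Since $h_K\ge1$, we get $\nu(h_K\le2/c_1)\ge c_1^d/2$.

In the other direction, (C), (D) and Markov's inequality give $\nu(h_{Z_q}\le x\sqrt q)\le(Cx)^d$. Take $x$ to be a small constant. ∎

The next lemma is a version, in expectation, of a bound of Dafnis, Giannopoulos and Tsolomitis (2009).

**Lemma 2.** *Let $K$ be the convex hull of $\pm X_1,\dots,\pm X_N$, where $N\ge3d$. Then*
$$E|K+B|\le N\big(Cd^{-1}\log(N/d)\big)^{d/2}.$$

*Proof.* We find a set $G$ with $P(X\notin G)\le N^{-6}$, such that $L=B+{\rm conv}(0,\pm x_i)$ obeys the stated bound for any $N$ or fewer points $x_i\in G$.

This is enough. A convex body $L\supset B$ has surface area at most $d|L|$, so $|L+[-x,x]|\le(1+d|x|)|L|$. The points outside $G$ therefore contribute a factor whose mean is at most
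$$(1+d\,E|X|1_{X\notin G})^N\le(1+d^{3/2}N^{-3})^N\le e.$$

Suppose first that $N\le d^2$. By (B) we may take $G=C\sqrt d\,B$. Put $s=\log(N/d)$. For standard Gaussian $\zeta$, the Khatri–Šidák inequality gives
$$P\big(h_L(\zeta)\le C\sqrt{ds}\big)\ge P(|\zeta|\le2\sqrt d)\,(1-d/N)^N\ge e^{-2d}.$$
Hence $|L^\circ|\ge(Cds)^{-d/2}$, and (D) gives $|L|\le(Cs/d)^{d/2}$.

Now suppose that $N>d^2$. Put $q=\min(d,\log N)$ and $b=C\log N/\sqrt q$. By Lemma 1 and (7.1), $P(|X'\theta|>b)\le2N^{-8}$ on a set $\Theta$ of measure at least $c_0^d$. Let $G$ consist of the points $x$ for which $|x'\theta|>b$ on at most a fraction $1/(2N)$ of $\Theta$. Markov's inequality gives $P(X\notin G)\le4N^{-7}$.

Now $h_L\le b+1$ on at least half of $\Theta$, so (D) gives $|L|\le(Cb)^d|B|$. Finally, $b^d\le N(C\log N)^{d/2}$ and $\log N\le2\log(N/d)$. ∎

**Lemma 3.** *The following event $\mathcal E$ has high probability: for every unit $\theta$ and every set $I$ of $d-1$ indices, $\prod_{i\in I}p_\theta(X_i'\theta)\ge n^{-Cd}$.*

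*Proof.* Put $U_\theta(x)=P(X'\theta\ge x'\theta)$. By (F), it suffices to prove the claim with $U_\theta(X_i)$ in place of $p_\theta(X_i'\theta)$.

Let $\gamma=n^{-3}$. Jensen's inequality and the Gaussian bound on entropy give $p(0)\ge(2\pi e)^{-d/2}$. By log-concavity and (A), $p((1-\gamma)x)\ge e^{-Cd\gamma}p(x)$. So $X$ and $(1-\gamma)X$ are within $Cd\gamma$ in total variation. We may therefore couple the sample with another sample $X_i^*$ from $p$, so that with high probability $X_i=(1-\gamma)X_i^*$ and $|X_i^*|\le n^3$ for all $i$.

Take a net on the sphere with mesh $n^{-6}/20$ and at most $n^{Cd}$ points. For each net point $\vartheta$, the $U_\vartheta(X_i^*)$ are independent uniform variables, so $E\prod_{i\in I}U_\vartheta(X_i^*)^{-1/2}\le2^d$. By a union bound, with high probability $\prod_{i\in I}U_\vartheta(X_i^*)\ge n^{-Cd}$ for all $\vartheta$ and $I$.

Given $\theta$, take the nearest $\vartheta$ and define
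$$A_1=\{x:x'\vartheta\ge X_i^{*\prime}\vartheta,\ |x|\le n^3\},\qquad A_2=\{x:x'\theta\ge1/10\}.$$
By (B), $P(X\in A_1)\ge U_\vartheta(X_i^*)/2$. By (F), $P(X\in A_2)\ge1/4$. Every point $x$ of $(1-\gamma)A_1+\gamma A_2$ satisfies $x'\theta\ge X_i'\theta$. The Prékopa–Leindler inequality now gives $U_\theta(X_i)\ge U_\vartheta(X_i^*)/8$. ∎

**Lemma 4.** *Fix $0<\eta<1$ and put $m=\lfloor(1-\eta)d\rfloor$. With high probability, any $m$ distinct inputs span a parallelotope of $m$-dimensional volume at least $(c\eta d)^{m/2}n^{-2/\eta}$.*

*Proof.* The volume $W$ is the product of the distances from each vector to the span of the earlier ones. Put $k=d-m$. Given the earlier vectors, each distance is at least the length of a $k$-dimensional projection of $X$. By (A), that length is below $r$ with probability at most $(Cr/\sqrt k)^k$. Hence $EW^{-k/2}\le(C/\sqrt k)^{mk/2}$. Apply Markov's inequality at level $n^{-m-1}$, and sum over the at most $n^m$ choices of inputs. ∎

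**7.3 Counting Facets.** For $1\le k\le n$, put $t_k=\log\big(3n/\max(k,d)\big)$. Call $\theta$ *generic* if the values $X_i'\theta$ are distinct.

**Lemma 5.** *Let $m\ge d$. Fix signs $s_1,\dots,s_m$ and nonempty index sets $I_1,\dots,I_m$, each of size at most $2n/k$. Let $V$ be the number of values taken by*
$$\big(\arg\max_{i\in I_j}s_jX_i'\theta\big)_{j\le m}$$
*over generic $\theta$. Then $E(V1_{\mathcal E})\le(Cm/d)^{5d}\,t_k^{d/2}\,n^C$.*

*Proof.* Append the $d$ sets $\{i,i+1\}$, $i\le d$, with positive signs. This cannot decrease $V$, and it at most doubles $m$. Put $P_j=s_j\,{\rm conv}(X_i:i\in I_j)$ and $P=\sum_jP_j$. Almost surely $P$ has dimension $d$, and $V$ is its number of vertices.

*Facets and partitions.* Almost surely, the differences $X_a-X_b$ along any forest with at most $d$ edges are linearly independent. Consider a facet of $P$ with outer normal $\theta$. Its direction space is spanned by $d-1$ differences $X_a-X_b$, where in each pair $a$ and $b$ both maximize $s_jX_i'\theta$ over some $I_j$.

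These pairs form a forest. Its components partition $\{1,\dots,n\}$ into $n-d+1$ blocks, and $X_i'\theta$ has ties exactly within blocks. Call the partition $\Pi$. Let $D_\Pi$ be the $(d-1)$-dimensional volume spanned by the differences. All spanning forests of $\Pi$ give the same volume, because their differences are bases of the same lattice.

At most $2d$ indices lie in blocks with more than one element. So a vertex of the facet is determined by the multiplicities with which at most $4d$ vectors $\pm X_i$ occur in it. The facet therefore has at most $(Cm/d)^{4d}$ vertices, and it remains to count facets.

*Total area.* Group the facets by the multiset $j_1,\dots,j_{d-1}$ of index sets that supplied their pairs. There are at most $(Cm/d)^d$ groups.

For a facet in a given group, the face of $P_{j_1}+\dots+P_{j_{d-1}}$ with the same outer normal contains a parallelotope of area $D_\Pi$. This sum of polytopes lies in $(d-1)K$, where $K$ is the symmetric hull of a fixed collection of at most $de^{t_k}$ inputs. Surface area increases under inclusion of convex sets, and that of $K$ is at most $|K+B|$. By Lemma 2,
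$$E\sum_{\rm facets}D_\Pi\le(Cm/d)^d(d\,t_k)^{d/2}n^C. \tag{7.2}$$

*Area of one facet.* Fix a partition $\Pi$ with $n-d+1$ blocks, and choose a root in each block. For each of the $d-1$ other indices $i$, let $u_i$ be $X_i$ minus the input at its root. Let $\theta$ be a unit normal to the $u_i$, with a random sign. Write $X_i=z_i\theta+y_i$ with $y_i\perp\theta$. Whether $\theta$ is the outer normal of a facet depends only on the ordering of the $z_i$.

The linear Blaschke–Petkantschin formula says that Lebesgue measure for $(u_i)$ equals a constant times $D_\Pi\,d\nu(\theta)$ times Lebesgue measure on $(\theta^\perp)^{d-1}$ (Schneider and Weil, 2008, Theorem 7.2.1). Let $E_0$ denote expectation when the $y_i$ are independent with densities $p(z_i\theta+y)/p_\theta(z_i)$. The true conditional law given $(\theta,z)$ is this law reweighted by $D_\Pi$. Hence
$$E(D_\Pi\mid\theta,z)=E_0D_\Pi^2/E_0D_\Pi\ge(E_0D_\Pi^2)^{1/2}.$$

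Under $E_0$, and given the roots, the $u_i$ are independent. By (A), their densities are at most $M_i=C^d/p_\theta(z_i)$. The Gaussian bound on entropy shows that their second moment matrices satisfy $\det\Sigma_i\ge(2\pi e)^{-(d-1)}M_i^{-2}$.

The conditional mean of $D_\Pi^2$ is $(d-1)!$ times the mixed discriminant of the $\Sigma_i$. By Alexandrov's inequality, this discriminant is at least $\prod_i(\det\Sigma_i)^{1/(d-1)}$ (Schneider, 2014, Section 5.5). Consequently
$$E(D_\Pi\mid\theta,z)\ge(cd)^{d/2}n^{-C} \tag{7.3}$$
whenever the product of $p_\theta(z_i)$ over the $d-1$ indices is at least $n^{-Cd}$.

That condition depends only on $(\theta,z)$, and on $\mathcal E$ it holds for every facet. Sum over $\Pi$ and compare (7.2) with (7.3). The expected number of facets, restricted to $\mathcal E$, is at most $(Cm/d)^dt_k^{d/2}n^C$. ∎

**7.4 From Counts to Maxima.** Let $T$ be a subset of the unit ball of $\mathbb R^n$, with covering numbers $N(T,u)$. A *test* on $T$ is a random map $\kappa$ such that
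$$P\big(\kappa(f)\ne\kappa(\tilde f)\big)\ge c|f-\tilde f|^4\qquad\text{for all }f,\tilde f\in T.$$
Take independent copies $\kappa_1,\dots,\kappa_m$. Let $V_m$ be the supremum, over finite subsets of $T$, of the expected number of values that $(\kappa_1,\dots,\kappa_m)$ takes on the subset. When $T$ depends on the inputs, these definitions are conditional on the inputs.

**Lemma 6.** *Suppose that $EV_m\le e^H(m/d)^{5d}$ for all $m\ge d$, where $H\ge0$. Let $0<u,\eta\le1$ and $y>0$. With probability at least $1-e^{-y}$,*
$$\log N(T,u)\le(1+\eta)H+C_\eta(d/u+y).$$

*Proof.* Let $x\ge d$, and suppose that $T$ contains $\lceil e^x\rceil$ points at mutual distance at least $u$. Then $m=\lceil Cx/u^4\rceil$ tests separate all of them with probability at least $1/2$, so $V_m\ge e^x/2$. By Markov's inequality, this has probability at most $2e^{H-x}(Cx/(du^4))^{5d}$. Now use
$$5d\log\big(Cx/(du^4)\big)\le\eta x/2+C_\eta d/u,$$
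and take $x$ to be the claimed bound, with a larger $C_\eta$. ∎

**Lemma 7.** *Suppose that $\log N(T,u)\le H+J/u$ for $u=1,\frac12,\frac14,\dots$, where $H\ge0$ and $J\ge1$. With probability at least $1-e^{-J}$,*
$$\sup_{f\in T}(\epsilon'f)^2\le2(1+\eta)H+C_\eta J.$$

*Proof.* Bound the maximum over a $u$-net directly, and bound the remainder by chaining. This gives
$$E\sup_{f\in T}|\epsilon'f|\le\sqrt{2H}+Cu\sqrt H+C\sqrt{J/u}.$$
Choose $u$ small in terms of $\eta$, and apply Gaussian concentration. ∎

**7.5 Monotone Units.** Let $\mathcal A_k$ be the set of sequences $a_1\ge\dots\ge a_n$ with $|a|\le1$, whose positive part is constant on the first $k$ places and whose negative part is constant on the last $k$ places.

For $a\in\mathcal A_k$ and generic $\theta$, form a vector by giving the value $a_r$ to the index with the $r$th largest $X_i'\theta$. Let $T_k$ be the set of these vectors. A small change in $\theta$ breaks ties without reversing any strict inequality. So $T_1$ contains every standardized monotone unit.

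**Lemma 8.** *With high probability, for all $k\le n$ and all $u=1,\frac12,\frac14,\dots$,*
$$\log N(T_k,u)\le\tfrac12(1+\eta)\,d\log t_k+C_\eta(d+\log n)/u.$$

*Proof.* We first show that $\log N(\mathcal A_k,u)\le C\log n/u$. It is enough to treat nonnegative sequences. Divide the places into $L\le C\log n$ blocks $[2^j,2^{j+1})$. The numbers $2^ja_{2^j}^2$ sum to at most 2, so rounding them up to multiples of $1/L$ leaves $e^{CL}$ possibilities. Each possibility gives an upper bound for $a$ on every block. Monotone functions with values in $[0,1]$ have $L^2$ covering number at most $e^{C/u}$ under any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). Apply this on each block.

Now fix $a\in\mathcal A_k$. Write $(a_r)_+^2=\sum_{j\ge r}w_j^+/j$, and define $w_j^-$ in the same way from the other end. These weights are nonnegative, have total $|a|^2$, and vanish for $j<k$.

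Define a test on the vectors made from $a$, using one generic $\theta$ for each vector. Choose a sign and an integer $j$ with probability $w_j^\pm$. With any remaining probability, return a constant. Draw $r=\max(2,\lfloor n/4j\rfloor)$ indices with replacement, and return the one that maximizes $\pm X_i'\theta$.

To check that this is a test, let $A$ and $\tilde A$ be the $j$ extreme indices, at the chosen end, for two directions. Put $\ell_j^\pm=|A\setminus\tilde A|$. The results differ if one draw falls in $A\setminus\tilde A$, one falls in $\tilde A\setminus A$, and the others miss $A\cup\tilde A$. This has probability at least $c(\ell_j^\pm/j)^2$. Since $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$, the two vectors satisfy
$$|f-\tilde f|^2\le4\sum_{j,\pm}w_j^\pm\ell_j^\pm/j.$$
Jensen's inequality gives the required bound.

By Lemma 5, the hypothesis of Lemma 6 holds with $H=\frac d2\log t_k+C(d+\log n)$, if we take the set to be empty off $\mathcal E$. Use $y=C\log n/u$, and sum the failure probabilities over $k$, over $u$, and over $a$ in a $u/2$-net. ∎

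**7.6 Proof of Theorem 3.** A centered unit has values $f_i=g(X_i'\theta)$ with $|\theta|=1$. Here $\log g'$ is $\lambda$-Lipschitz, and $g$ has a zero $z_0\in[-R,R]$.

We claim that for any such $g$ and any $\theta$ with $|\theta|\ge1/2$,
$$n\,g'(z_0)^2+\sum_ig'(X_i'\theta)^2\le C\lambda^2\sum_i g(X_i'\theta)^2. \tag{7.4}$$
If $|z-z_0|\ge1/(16\lambda)$, then $|g(z)|\ge c\max\{g'(z),g'(z_0)\}/\lambda$. At least half of the $X_i'\theta$ are that far from $z_0$. At the others, $g'\le2g'(z_0)$. This proves (7.4).

Scale $g$ so that $g'(0)=1$. On $[-R,R]$, approximate $\log g'$ within $u$ by one of $e^{C\lambda R/u}$ functions with the same Lipschitz constant, extended by constants outside that interval. Integrate from $z_0$, and then round $z_0$ to a multiple of $u/\lambda$. By (7.4), $f/|f|$ moves by at most $Cu$. So, at a cost of $C\lambda R/u$ in log covering number, we may fix $g$.

*The test.* Put $\psi=g|g|$, and let
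$$U_\theta=\{(i,y):y\text{ lies strictly between }0\text{ and }\psi(X_i'\theta)\}.$$
This set has measure $W_\theta=|f|^2$. Let points $(i,y)$ arrive over time as a Poisson process of unit intensity, and return the first one that lies in $U_\theta$. Two directions give different results with probability
$$\frac{|U_\theta\,\triangle\,U_\vartheta|}{|U_\theta\cup U_\vartheta|}\ge\frac{|f-\tilde f|^2}{2(|f|^2+|\tilde f|^2)}\ge\frac18\left|\frac f{|f|}-\frac{\tilde f}{|\tilde f|}\right|^2 .$$

*The count.* Cover the sphere by $C^d$ cubes of side $1/(2\sqrt d)$, on each of which $|\theta|\ge1/2$. Fix one cube and run $m$ tests. By compactness, only finitely many Poisson points matter.

Each point defines a hyperplane $\psi(X_i'\theta)=y$, which we call a wall. Any fixed finite set of directions almost surely avoids the walls. A value of the $m$ tests requires each winner to be in $U_\theta$, and the earlier points of its test not to be. Its region is therefore a polytope in the cube.

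A vertex of that polytope lies inside a $k$-dimensional face $F$ of the cube, for some $k$, and is the intersection of $F$ with $k$ walls. At the vertex, no point that precedes one of these walls in its test belongs to $U_\theta$. Almost surely no further wall passes through the vertex, so it belongs to at most $2^k$ regions.

Suppose that test $j$ supplies $k_j$ of the walls. We compute the expected number of such vertices in $F$ by Mecke's formula. For each test with $k_j>0$, the arrival times contribute
$$\frac1{k_j!}\int_{(0,\infty)^{k_j}}e^{-W_\theta\max_l x_l}\,dx=W_\theta^{-k_j}.$$
By Hadamard's inequality, the change of variables from the $k$ heights $y$ to $\theta\in F$ has Jacobian at most $\prod R\psi'(X_i'\theta)$. The expected number is therefore at most
$$\int_F\Big(R\sum_i\psi'(X_i'\theta)/W_\theta\Big)^kd\theta\le(C\lambda R/\sqrt d)^k,$$
by (7.4) and the Cauchy–Schwarz inequality.

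There are $3^d$ faces and at most $(Cm/d)^d$ choices of $(k_j)$. So Lemma 6 applies with $H=d\log(\lambda R/\sqrt d)+Cd$. The inputs are fixed, so its conclusion with $y=1$ holds surely. Lemma 7 completes the proof. ∎

**7.7 Lower Bound.** One lemma gives all the matching lower bounds.

**Lemma 9.** *Let $s\to\infty$, with $s\le\min(t,d)$ and $\log n=o(d\log s)$. Let $\phi\ge0$ be nondecreasing, possibly depending on $d$, and suppose that*
$$\phi(z+\sqrt s)>e^s\phi(z)\quad\text{for some }z. \tag{7.5}$$
*Fix $0<\eta<1/4$. With high probability there are $M$ standardized units $\phi(X'\theta-\rho)$, $|\theta|\le1$, whose inner products are at most $2\eta$, with $2\log M\ge(1-2\eta)d\log s$. Moreover, $S(\phi,1)\ge(1-o(1))\,d\log s$ with high probability.*

*Proof.* Put $q=s/\log s$.

*A steep part of $\phi$.* Call $[z,z+u]$ steep if $\phi(z+u)>e^q\phi(z)$. Dividing the interval in (7.5) into $\lfloor\log s\rfloor$ equal parts gives a steep interval with $u=o(\sqrt q)$. We may also require that
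$$\phi(z+u+ju)\le e^{2qj}\phi(z+u),\qquad j=1,\dots,n. \tag{7.6}$$
If (7.6) fails, there is a steep interval of length $u/2$ in $[z+u,z+(n+1)u]$, and we pass to it. This must stop, since otherwise $\phi$ would be unbounded on a bounded set.

*The directions.* Let $A$ be a large absolute constant, and apply Lemma 1 with $q/A$, $q$ and $Aq$. By symmetry, at least half of the resulting directions have $Q_\theta(q)\ge c_0\sqrt q$. For these,
$$\Delta_\theta=Q_\theta(q)-Q_\theta(q/A)\ge c_0\sqrt q/2.$$

By (7.1), on $[q/A,Aq]$ the functions $Q_\theta$ are $C/\sqrt q$-Lipschitz, with values in $[0,C\sqrt q]$. They fall into $e^{Cq}$ classes of uniform diameter at most $1/\sqrt q$. Keep a class $\Theta$ with $\nu(\Theta)\ge e^{-Cd}$.

*The units.* For $\theta\in\Theta$ write $X_i'\theta=Q_\theta(E_i)$, so that the $E_i$ are independent standard exponential variables. Take the unit with values $f_i=h(E_i)$, where
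$$h(y)=\phi\Big(z+u\,\frac{Q_\theta(y)-Q_\theta(q/A)}{\Delta_\theta}\Big)\Big/\phi(z+u).$$
Its weight vector has length $u/\Delta_\theta\le1$. We have $h(y)\le e^{-q}$ for $y\le q/A$, and $h(y)\ge1$ for $y\ge q$. For $Aq\le y\le2\log n$, (7.1) and (7.6) give
$$\log h(y)\le2q+\frac{8C_0\,y}{c_0\sqrt A}\le\frac y8 .$$

Since $q=o(t)$, the following statements hold with high probability for each $\theta$, at a rate that is uniform in $\theta$.

- All $E_i$ are at most $2\log n$.
- Each bin $(j,j+1]$ with $0\le j\le Aq+1$ holds between $cne^{-j}$ and $Cne^{-j}$ of the $E_i$.
- The sum of $f_i^2$ over $E_i\notin(q/A,Aq]$ is at most $2ne^{-2q}$.

The last statement follows from the bounds on $h$ and Markov's inequality. By Fubini's theorem, with high probability all three hold on at least half of $\Theta$. Discard the other directions. From now on the inputs are fixed, and satisfy Lemma 4.

We have $|f|^2\ge cne^{-q}$. Let $v_\theta$ be the restriction of $f$ to the indices with $q/A<E_i\le Aq$, scaled to length one. Its support has $o(n)$ elements, so it is within $o(1)$ of the standardized unit. Also
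$$\max_iv_{\theta,i}^2\le Ce^{Aq/4+q}/n=o(1/d). \tag{7.7}$$

*Few units are correlated with a given one.* Put $\alpha_j^2=ne^{-j}h(j+1)^2/|f|^2$ for $0\le j<Aq$. Monotonicity and the bin counts give $\sum_j\alpha_j^2\le C$. The indices lying in bin $j$ for $\theta$ and in bin $l$ for $\vartheta$ contribute at most
$$C\alpha_j(\theta)\alpha_l(\vartheta)e^{-|j-l|/2}$$
to $v_\theta'v_\vartheta$. Choose $L=L(\eta)$ so that the pairs with $|j-l|>L$ contribute at most $\eta/2$ in total.

For any other index in both supports, the choice of $\Theta$ gives $|X_i'(\vartheta-\theta)|\le w$, where $w=C_\eta/\sqrt q$. By the Cauchy–Schwarz inequality, $v_\theta'v_\vartheta\ge\eta$ therefore implies
$$\sum_iv_{\theta,i}^2\,1\{|X_i'(\vartheta-\theta)|\le w\}\ge\eta^2/4. \tag{7.8}$$

Fix $\theta$, and draw $m=\lfloor(1-\eta)d\rfloor$ indices independently with probabilities $v_{\theta,i}^2$. If $\vartheta$ satisfies (7.8), then by (7.7) the indices are distinct and all satisfy $|X_i'(\vartheta-\theta)|\le w$ with probability at least $(\eta^2/8)^m$.

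On the other hand, an $m$-dimensional projection of $\nu$ has density at most $d^{m/2}$. By Lemma 4, for any $m$ distinct indices these inequalities hold on a set of $\vartheta$ of measure at most $(Cw/\sqrt\eta)^mn^{2/\eta}$. Fubini's theorem gives
$$\nu\{\vartheta\in\Theta:v_\theta'v_\vartheta\ge\eta\}\le C_\eta^d\,q^{-m/2}n^{2/\eta}.$$

Choosing directions greedily now yields $M$ of them, with inner products below $\eta$ and
$$\log M\ge\frac m2\log q-C_\eta d-\frac2\eta\log n .$$
This proves the first claim. By Slepian's inequality, the largest $\epsilon'f$ among these units is at least $(1-o(1))\sqrt{2(1-2\eta)\log M}$ with high probability. Let $\eta\to0$. ∎

**7.8 Proofs of Theorems 1 and 2.**

*Proof of Theorem 1.* Part (a) follows from Lemmas 7 and 8 with $k=1$, since $t_1\le2t$.

For (b), put $s=\min(t,d)$. The assumptions give $\log s/\log t\to1$ and $d+\log n=o(d\log s)$. So (a) is the upper bound.

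Reflecting $\xi$ and adding a constant do not change the model. We may thus assume that $\xi$ is nondecreasing with $\xi(-\infty)=0$. Then $\phi(z)=\xi(z/\tau)$ satisfies (7.5) for small enough $\tau$, and Lemma 9 is the lower bound.

For (c), take the unit ball and put $x=n^{-6/d}/2$. With high probability at least $nx/2$ inputs have $|X_i|\ge1-x$. The cap $\{y:y'X_i\ge|X_i|^2\}$ of such an input lies in a ball of radius $\sqrt{2x}$, and so has probability at most $n^{-3}$. With high probability, all these inputs are therefore vertices of the convex hull of the sample.

The indicator of a vertex is a limit of multiples of units, as $\tau\to0$. So $S(\xi)$ is at least the largest $(\epsilon_i-\bar\epsilon)^2$ over $n^{1-o(1)}$ indices, which is $(2-o(1))\log n$. ∎

*Proof of Theorem 2.* We begin with the lower bounds, applying Lemma 9 to $\phi(z)=\xi(z/\tau)$.

Suppose that $\xi(z)=O(e^{bz})$. For every $x>0$ there is a $z$ with $\xi(z+x)>e^{bx/2}\xi(z)$, since otherwise iteration would contradict the decay. Hence (7.5) holds with $s=\min(t,b^2\tau^{-2}/4)$. For short tails $b$ is arbitrary, so we may take $s=t$.

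For long tails, $\xi(0)/\xi(-\sqrt s/\tau)\ge c\tau^{-b}$. Hence (7.5) holds with $s=\min\{t,c\log(1/\tau)\}$.

Theorem 1 gives the upper bound $(1+o(1))d\log t$ in all three cases. For the remaining upper bounds, note that a slab of width $1/4$ has probability at most $1/4$, by (F). Slabs form a class of Vapnik–Chervonenkis dimension $O(d)$. So with high probability no such slab contains more than half of the inputs.

For exponential tails we need only consider $\tau^{-2}\le t$. Apply Theorem 3 with $\lambda=C\max(1,1/\tau)$ and, by (E), with $R=C\sqrt d$. Then $\lambda R=O(d)$, and the result follows.

For long tails, a standardized unit has values $f_i=g(X_i'\theta)$ with $|\theta|=1$, where
$$g'(x)\le\Gamma(1+|x-y|)^ag'(y),\qquad \Gamma=C\max(1,\tau^{-a})\ge3.$$
Put $k_0=\lceil d/t\rceil$. By (E), for every $\theta$ and every $k\ge k_0$, the $k$th largest $|X_i'\theta|$ is at most $C\log(en/k)$.

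In particular, three quarters of the $X_i'\theta$ lie in $[-C,C]$. At least half are at distance $1/8$ or more from the zero of $g$. At points with both properties, $|g|\ge cg'(0)/\Gamma$. Since $|f|=1$, we get $g'(0)\le C\Gamma/\sqrt n$, and also $|g|\le2/\sqrt n$ somewhere in $[-C,C]$. It follows that, for $k\ge k_0$, the $k$th largest $|f_i|$ is at most
$$C\Gamma^2n^{-1/2}\log^{a+1}(en/k). \tag{7.9}$$

Let $f^{(k)}\in T_k$ be obtained by truncating the positive and negative parts of $f$ at their $k$th largest values. The vector $f-f^{(k_0)}$ has length at most one and has at most $2k_0$ nonzero entries. With high probability, all such vectors have squared inner product with $\epsilon$ at most $Ck_0\log(en/k_0)\le Cd$.

By (7.9), $|f^{(k_0)}-f^{(k)}|^2\le C\Gamma^4\sqrt{k/n}$ for $k\ge k_0$. So for $k=\max\{k_0,\lfloor cnu^4/\Gamma^8\rfloor\}$, every $f^{(k_0)}$ is within $u$ of $T_k$. For this $k$,
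$$\log t_k\le\log\log\Gamma+C/u.$$
Lemmas 7 and 8, applied to the set of vectors $f^{(k_0)}$, now give
$$S(\xi,\tau)\le(1+\eta)\,d\log\log\Gamma+C_\eta d$$
with high probability. This proves the claims for fixed $\tau$ and for $\tau\to0$. ∎
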